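\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}

\begin{document}
\title{The $G$-transform Brackets Binomial and Poisson Distributions in the Likelihood Ratio Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intersection property places a binomial or Poisson distribution between two discretized Gaussians in the stochastic order. We prove a bracket in the stronger likelihood ratio order. For Poisson distributions the bracket is half a step wide, and this is optimal. For binomial distributions it is obtained by adding half an observation to the sample. We also settle the increasing property conjectured by Harremo\"es and Tusn\'ady. Each of its two monotonicity statements holds at all steps but one, and at that step it can fail. The suggested extension to Bernoulli sums is false.
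\end{abstract}

\section{Choice of ordering}

Suppose that a binomial or Poisson count $M$ is tested by comparing the signed square root $G(M)$ of the likelihood ratio statistic with a standard Gaussian. The accuracy of this test is described by the \emph{intersection property}
\begin{equation}
\Phi(G(m))\le P(M\le m)\le\Phi(G(m+1)).\label{inter}
\end{equation}
Harremo\"es and Tusn\'ady \cite{HT} obtained it for Poisson distributions and conjectured it for binomial distributions. The binomial case was proved by Zubkov and Serov \cite{ZS}, who completed an argument of Alfers and Dinges \cite{AD}. Harremo\"es \cite{H14,H16} gave related inequalities for waiting times and negative binomial distributions.

Inequality (\ref{inter}) is a statement about stochastic order. That order is not preserved by conditioning, and it does not tell us how the relative error develops along a tail. For such questions one needs the \emph{likelihood ratio order}, which requires a quotient of point probabilities to be monotone. A statement of this type was conjectured in \cite{HT}. The \emph{increasing property} asserts that the first of the sequences
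\begin{equation}
\frac{P(M=m)}{\Phi(G(m+1))-\Phi(G(m))},\qquad
\frac{P(M=m)}{\Phi(G(m))-\Phi(G(m-1))}\label{incr}
\end{equation}
is increasing and that the second is decreasing. We know of no earlier proof or counterexample.

Theorem~\ref{main} strengthens (\ref{inter}) to the likelihood ratio order, with a narrower bracket. Theorem~\ref{conj} decides which parts of the increasing property are true. Both rest on one inequality for the Gaussian probabilities of two adjacent intervals. Fractional shifts of the argument are an old device \cite{PP,AD}, and a half step appears in \cite{H16} for geometric distributions. What we claim as new is the likelihood ratio ordering.

\begin{notation}
The standard Gaussian has density $\phi$, distribution function $\Phi$, tail $\bar\Phi=1-\Phi$ and hazard rate $\Lambda=\phi/\bar\Phi$. The words increasing and decreasing are meant in the weak sense.
\end{notation}

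We use two classical facts. Sampford \cite{S} proved that $\Lambda$ is increasing and convex on the real line, so
\begin{equation}
\Lambda(z)\ge(2/\pi)^{1/2}+2z/\pi.\label{samp}
\end{equation}
P\'olya \cite{P} proved that for all $z$
\begin{equation}
4\Phi(z)\bar\Phi(z)\ge\exp(-2z^2/\pi).\label{polya}
\end{equation}

\section{The $G$-transform and its derivatives}

We need the $G$-transform of \cite{HT} for sample sizes that are not integers.

\begin{definition}
Let $N>0$, $0<p<1$ and $q=1-p$. For $0\le\xi\le N$ put $\zeta=N-\xi$ and
\[
D(\xi)=\xi\ln\frac{\xi}{Np}+\zeta\ln\frac{\zeta}{Nq},\qquad
G(\xi)=\operatorname{sgn}(\xi-Np)\,(2D(\xi))^{1/2}.
\]
We set $G=-\infty$ to the left of $[0,N]$ and $G=\infty$ to the right. For $Po(\lambda)$ we use $D(\xi)=\xi\ln(\xi/\lambda)-\xi+\lambda$ and the sign of $\xi-\lambda$.
\end{definition}

Until Section~\ref{final}, $N$ is finite. The function $G$ is smooth on $(0,N)$. Put
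\[
\theta(\xi)=D'(\xi)=\ln\frac{\xi q}{\zeta p},\qquad g=\frac{G''}{G'},\qquad Q(\xi)=\Phi(G(\xi+1))-\Phi(G(\xi)).
\]
Then $GG'=\theta$, $\theta'=1/\xi+1/\zeta$ and $\theta g=\theta'-G'^2$. Our bounds are expressed through
\[
\psi(s)=e^{-s}-1+s,\qquad R(s)=\frac{s^2}{2\psi(s)},\qquad \varepsilon=\tfrac12(\ln R)',\qquad B=\tfrac12-\varepsilon .
\]
The density proportional to $e^{-st}$ on $[0,1]$ has mean $\nu(s)=1/s-1/(e^s-1)$, and
\begin{equation}
\frac1{\nu(s)}=s+2R(-s),\qquad \frac{s}{e^s-1}=2\nu(s)R(-s).\label{nu}
\end{equation}

\begin{lemma}\label{R}
The functions $R$ and $B$ are increasing, $0<B<1/2$, $B(0)=1/3$, and $R(s)=1+sB(s)\ge1+s/3$. For $s,u\ge0$,
\begin{gather}
R(-s-u)\le R(-s)e^{-u/3},\qquad \varepsilon(s)\ge\frac1{6+2s},\qquad e^sR(-s)\ge\Big(1+\frac s3\Big)^2,\label{R1}\\
R(s)-\frac s2\ge\frac{1+R(-s)}2.\label{R2}
\end{gather}
\end{lemma}

\begin{IEEEproof}
We have $1/R(s)=\int_0^12(1-t)e^{-st}dt$. Thus $2\varepsilon(s)$ is the mean $E[t]$ of the density proportional to $(1-t)e^{-st}$. It is decreasing, lies in $(0,1)$ and equals $1/3$ at $s=0$. Differentiation of $\ln R$ gives $R=1+sB$. This proves the first sentence and the first part of (\ref{R1}).

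Integration by parts gives $1=3E[t]+sE[t(1-t)]\le(3+s)E[t]$, which is the second part. From $R(-s)\le e^{-s/3}\le3/(3+s)$ we get $B(-s)\ge1/(3+s)$. The third part follows because $s+\ln R(-s)$ has derivative $2B(-s)$.

Finally $2R(s)-s-1=e^{-s}\psi(-s)/\psi(s)$, so (\ref{R2}) is equivalent to
\[
\Big(\sum_{k\ge0}\frac{s^k}{(k+2)!}\Big)^2\ge\sum_{k\ge0}\frac{(k+1)s^k}{2\,(k+2)!}.
\]
This holds termwise, since $(l+2)!\,(k-l+2)!\le2\,(k+2)!$ for $0\le l\le k$.
\end{IEEEproof}

The next lemma plays the role of the monotonicity arguments in \cite{HT,ZS,H16}. For $s\ge0$ put $A(s)=B(s)$ and $A(-s)=\varepsilon(s)(2-s\varepsilon(s))$.

\begin{lemma}
On $(0,N)$ we have
\begin{gather}
G'^2\ge\frac{R(\theta)}\xi+\frac{R(-\theta)}\zeta,\label{Ga}\\
g\le\frac{B(-\theta)}\zeta-\frac{A(\theta)}\xi,\label{Gb}\\
-\frac1{2\xi}\le g\le\frac1{2\zeta}-\varepsilon(-\theta)\theta'.\label{Gc}
\end{gather}
In particular $g\le(1/\zeta-1/\xi)/3$ where $\theta\ge0$.
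\end{lemma}

\begin{IEEEproof}
For fixed $\xi,\zeta$ we can write $D=\xi\theta+N\ln((\zeta+\xi e^{-\theta})/N)=\int_0^\theta k(t)dt$, where
\[
\frac1{k(t)}=\frac1{\xi(1-e^{-t})}+\frac1{\zeta(e^t-1)}.
\]
For $t>0$ and any $\alpha$ we have $k(t)\le\alpha^2\xi(1-e^{-t})+(1-\alpha)^2\zeta(e^t-1)$. Integrating and minimizing over $\alpha$ gives $1/D\ge1/(\xi\psi(\theta))+1/(\zeta\psi(-\theta))$ for $\theta>0$. Since $G'^2=\theta^2/(2D)$, this is (\ref{Ga}). The case $\theta<0$ follows by interchanging successes and failures.

For $\theta>0$, (\ref{Gb}) follows from (\ref{Ga}) and $\theta g=\theta'-G'^2$. For $\theta=-s<0$ we have $D=\int_0^s(1-e^{-t})(1/\zeta+e^{-t}/\xi)^{-1}dt$, so the Cauchy--Schwarz inequality gives
\[
\psi(s)^2\le D\cdot\Big(\frac{\psi(s)}\zeta+\frac{(1-e^{-s})^2}{2\xi}\Big).
\]
Since $s(1-e^{-s})/(2\psi(s))=1-s\varepsilon(s)$, we get $G'^2\le R(s)/\zeta+(1-s\varepsilon(s))^2/\xi$, which is (\ref{Gb}). The case $\theta=0$ follows by continuity.

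The upper bound in (\ref{Gc}) follows from $A(\theta)\ge\varepsilon(-\theta)$. For $\theta\le0$ this holds because $s\varepsilon(s)<1$. For $\theta>0$ it says that $R(\theta)-R(-\theta)\ge\theta/2$, which follows from (\ref{R2}). The lower bound is the mirror image of $g\le1/(2\zeta)$.
\end{IEEEproof}

\begin{notation}
Define the decreasing functions
\[
i_x=-\int_0^1\ln\Big(1-\frac tx\Big)dt=\sum_{k\ge1}\frac{x^{-k}}{k(k+1)},\qquad
j_y=\int_0^1\ln\Big(1+\frac ty\Big)dt=(y+1)\ln\Big(1+\frac1y\Big)-1.
\]
A \emph{step} is given by an integer $x$ with $1\le x\le N$. We put $y=N-x$ and
\[
a=G(x-1),\quad b=G(x),\quad c=G(x+1),\quad h=b-a,\quad \delta=D(x)-D(x-1).
\]
For $y>0$ we also write $\theta=\theta(x)$, $H=h/G'(x)$ and $d=bh=\theta H$.
\end{notation}

Integration of $\theta(\xi)$ over $[x-1,x]$ gives
\begin{equation}
\delta=\theta-i_x-j_y=d-h^2/2.\label{delta}
\end{equation}
In the next two sections we prove that
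\begin{equation}
\frac{Q(x)}{Q(x-1)}\le e^{j_y-\theta}\qquad\text{whenever }y\ge3/2.\label{key}
\end{equation}

\section{The link to Poisson distributions}

Below the mean, a Poisson distribution is the worst case. Fix a step with $y>0$. Let $-\tilde G(t)$ be the $G$-transform of $Po(ye^\theta)$ evaluated at $y-t$, and put $\tilde\theta(t)=\theta-\ln(1-t/y)$. Then
\begin{equation}
\tilde G\tilde G'=\tilde\theta,\qquad \tilde G'^2=\frac{R(-\tilde\theta)}{y-t},\qquad
\frac{\tilde G''}{\tilde G'}=\frac{B(-\tilde\theta)}{y-t}=\frac1{2(y-t)}-\varepsilon(-\tilde\theta)\tilde\theta'.\label{tilde}
\end{equation}
Since $\theta(x+t)=\tilde\theta(t)+\ln(1+t/x)$ and $\varepsilon>0$, integration of (\ref{Gc}) gives $G'(x+t)/G'(x)\le\tilde G'(t)/\tilde G'(0)$ for $t\ge0$. For $t\le0$ the inequality is reversed. Hence
\begin{equation}
H\ge H_-:=\frac{\tilde G(0)-\tilde G(-1)}{\tilde G'(0)},\qquad
\frac{c-b}{G'(x)}\le H_+:=\frac{\tilde G(1)-\tilde G(0)}{\tilde G'(0)},\label{H}
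\end{equation}
where the second inequality requires $y\ge1$.

\begin{lemma}\label{below}
Inequality (\ref{key}) holds if $b\le0$.
\end{lemma}

\begin{IEEEproof}
With $\gamma=G'(x)^2$, (\ref{H}) gives
\[
\frac{Q(x)}{Q(x-1)}\le\frac{\int_0^{H_+}\exp(|\theta|t-\gamma t^2/2)\,dt}{\int_0^{H_-}\exp(-|\theta|t-\gamma t^2/2)\,dt}.
\]
Since $\tilde G$ is convex, $H_+\ge H_-$. After normalization the upper integrand therefore dominates the lower one in the likelihood ratio order, and so has the larger second moment. Thus the quotient is decreasing in $\gamma$. By (\ref{Ga}) we may replace $\gamma$ by $\tilde G'(0)^2$. The quotient then equals $\tilde Q(0)/\tilde Q(-1)$, where $\tilde Q(u)=\Phi(\tilde G(u+1))-\Phi(\tilde G(u))$. As $\int_{-1}^0\tilde\theta=\theta-j_y$, it suffices to prove $(\ln\tilde Q)'\le-\tilde\theta$ on $[-1,0]$.

Fix $u\in[-1,0]$, and put $s=-\tilde\theta(u)\ge0$ and $z=y-u-1/2\ge1$. For $0\le t\le1$ write
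\[
f(t)=\phi(\tilde G(u+t))\,\tilde G'(u+t)=e^{st+w(t)},\qquad \zeta=z+\tfrac12-t.
\]
By (\ref{tilde}), $w'\le\ln(\zeta/(z+1/2))+B(s)/\zeta$. Let $E$ refer to the density proportional to $e^{st}$ on $[0,1]$, and put $\ell=E[t]-1/2=1/2-\nu(s)$. By (\ref{nu}) and Lemma~\ref{R},
\[
\ell\ge\frac s{12+2s},\qquad 0\le B(s)-\frac13\le\frac s{6(3+s)}\le\frac{2\ell}{3(1+2\ell)}.
\]
The derivative of $\ln\zeta+1/(3\zeta)$ is at least its value at $z$ on $[1/2,z]$, and at most that value on $[z,\infty)$. So this function lies below its tangent at $z$. Also $z/\zeta\le\frac43(1+(t-1/2)/z)$. Using $z\ge1$ we obtain
\[
zE[w']\le\frac13-\ln\frac32-\frac{2\ell}3+\frac{8\ell(1+\ell)}{9(1+2\ell)}
\le-0.07+\frac{2\ell(1-2\ell)}{9(1+2\ell)}<0.
\]
Integration by parts turns $E[w']\le0$ into $w(1)\le e^{-s}w(0)+\int_0^1se^{s(t-1)}w(t)dt$. The right side is a mean value, so Jensen's inequality gives $f(1)\le f(0)+s\int_0^1f$. This says that $\tilde Q'(u)\le s\tilde Q(u)$.
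\end{IEEEproof}

\section{Steps above the mean}

Consider any interval $[z,z+l]$ and put $r=zl+l^2/2$. Then
\begin{equation}
\phi(z+lt)=\phi(z)e^{-rt}\rho(t),\qquad \rho(t)=e^{l^2t(1-t)/2}\ge1\quad(0\le t\le1).\label{chord}
\end{equation}
Let $z+U$ be a standard Gaussian conditioned on the interval, and put $\omega=l\phi(z+l)/(\Phi(z+l)-\Phi(z))$. We have
\begin{equation}
\omega\le\frac r{e^r-1},\qquad \frac{E[U]}\omega\ge\frac l{2R(-r)},\qquad 1-\omega\le zE[U]+2E[U]^2.\label{gauss}
\end{equation}
The first two inequalities follow from $\rho\ge1$. For the third, integration by parts gives $1-\omega=zE[U]+E[U^2]$. Log-concavity gives $E[(U-u)^+]\le E[U]P(U>u)$ for $u\ge0$, and hence $E[U^2]\le2E[U]^2$. The third inequality also holds for $l=\infty$, with $\omega=0$.

\begin{lemma}\label{above}
Inequality (\ref{key}) holds if $a\ge0$.
\end{lemma}

\begin{IEEEproof}
Here $x\ge2$. Put $\sigma(\xi)=3/(6\xi+1)$. We have
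\begin{equation}
\int_{x-1}^x\sigma\ge i_x,\label{sigma}
\end{equation}
because the difference vanishes at infinity and its second derivative has the sign of $216x^2-240x-25>0$. Let $F=Q/\phi(G)$. By (\ref{delta}) it suffices to prove $(\ln F)'\le-\sigma$ on $[x-1,x]$.

Fix such a $\xi$. Then $\xi\ge1$, $\zeta\ge3/2$, $\sigma\le3/7$ and $s:=\theta(\xi)\ge0$. Apply (\ref{gauss}) to the interval $[G(\xi),G(\xi+1)]$, for which $r=s+j_\xi+i_\zeta$. Put $\gamma=G'(\xi)^2$ and $v=G'(\xi)E[U]$. Since $F=\int_0^le^{-zu-u^2/2}du$, we have $(\ln F)'=\omega l'/l-v$.

The number $l'/l$ is the mean of $g(\xi+t)$ over $[0,1]$ with weight $G'(\xi+t)$. We bound $g(\xi+t)$ by the increasing function $(1/(\zeta-t)-1/(\xi+t))/3$. By (\ref{Gc}) its mean increases if the weight is changed to $(\zeta-t)^{-1/2}$. Under this weight $t$ has mean at most $2/3$. Hence
\[
\frac{l'}l\le\hat g:=Y-X,\qquad Y=\frac1{3(\zeta(\zeta-1))^{1/2}}<0.39,\qquad X=\frac1{3\xi+2}=\frac{2\sigma}{3(1+\sigma)}.
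\]
Note that $\sigma+\hat g>0$. By (\ref{Gc}) and Jensen's inequality, $l\ge G'(\xi)e^{-j_\xi/2}$. So (\ref{gauss}) and (\ref{nu}) give
\[
\omega\le R(-r),\qquad \gamma\omega/v\le2R(-r)e^{j_\xi/2},\qquad \gamma(1-\omega)\le sv+2v^2.
\]

Assume for a contradiction that $v<\sigma+\hat g\omega=\sigma(1-\omega)+(\sigma+\hat g)\omega$. Multiply by $\gamma/v$, and then use the assumption once more to bound $2\sigma v$. The result is
\[
\gamma-\sigma s-2\sigma^2<2R(-r)e^{j_\xi/2}(\sigma+\hat g+\sigma\hat g^+).
\]
We have $2\sigma^2\le\sigma\le1/(2\xi)$ and $R(-s)\le1$. By (\ref{Ga}) and (\ref{R2}) the left side is therefore at least $R(-s)(1/\xi-2\sigma^2+1/\zeta)$. On the right we use (\ref{R1}) and $j_\xi\le1/(2\xi)-1/(12\xi^2)\le\sigma$. With $K=e^{i_\zeta/3}$ we get
\begin{equation}
Ke^{-\sigma/6}\Big(\frac1\xi-2\sigma^2+\frac1\zeta\Big)<2(\sigma+\hat g+\sigma\hat g^+).\label{contra}
\end{equation}

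The series for $i_\zeta$ shows that $K(1-1/\zeta)^{1/2}$ is increasing in $\zeta$, and at $\zeta=3/2$ it exceeds $0.67$. Thus
\[
K\ge2\zeta Y=Y+(Y^2+4/9)^{1/2}\ge3Y/2+3^{-1/2}.
\]
In particular $Ke^{-\sigma/6}/\zeta\ge2Y-\sigma Y/3$. Moreover $e^{-\sigma/6}(1/\xi-2\sigma^2)/\sigma=e^{-\sigma/6}(6/(3-\sigma)-2\sigma)$ is decreasing in $\sigma$ and exceeds $1.37$ at $\sigma=3/7$. So (\ref{contra}) implies
\[
1.37K<2-\frac4{3(1+\sigma)}+\frac Y3+2(Y-X)^+.
\]
If $Y\le X$, then $Y\le1/5$ and the right side is at most $17/15$, which contradicts $K\ge1$. If $Y>X$, the right side equals $2/3+7Y/3$. This is less than $1.37(3Y/2+3^{-1/2})$ for $Y<0.39$, again a contradiction.
\end{IEEEproof}

\begin{lemma}\label{across}
Inequality (\ref{key}) holds if $a<0<b$.
\end{lemma}

\begin{IEEEproof}
Let $\nu_h(r)$ be the mean of the density proportional to $e^{-rt}\rho(t)$ on $[0,1]$, where $l=h$. Then $1/2-\nu_h(r)$ is the mean of $|t-1/2|\tanh(r|t-1/2|)$, and it is odd in $r$. Since $\rho$ is decreasing in $|t-1/2|$, it is at most $1/2-\nu(r)$ for $r\ge0$. The Langevin function $1/2-\nu(r)=\frac12\coth(r/2)-1/r$ is odd, and concave for $r\ge0$. As $d>0$, (\ref{chord}) gives
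\[
\ln\frac{\Phi(b)-\Phi(a)}{\Phi(b+h)-\Phi(b)}=\delta+\int_{d-h^2/2}^{d+h^2/2}\nu_h(r)\,dr\ge\delta+h^2\nu(d).
\]
Next we change the length of the upper interval from $h$ to $c-b=:\kappa h$. The derivative of its log-probability with respect to $\ln l$ is $\omega$. For $l\ge h$, (\ref{gauss}) gives $\omega\le e^{-h^2/4}d/(e^d-1)$, because $r/(e^r-1)$ has logarithmic derivative $\nu(r)-1\le-1/2$. By (\ref{nu}) and (\ref{delta}) it now suffices to prove
\begin{equation}
\frac{h^2}2\ge i_x\Big(\frac d2+R(-d)\Big)+e^{-h^2/4}R(-d)(\ln\kappa)^+.\label{suff}
\end{equation}

\emph{The case $x\ge2$.} On $[x-1,x]$ the function $\theta(\xi)$ changes sign and increases by at most $\ln(10/3)<1.205$. Since $\varepsilon(1.21)>0.135$, (\ref{Gb}) gives $g\le0.37/\zeta-0.24/\xi$ there. By Jensen's inequality,
\[
H\ge H_0:=\exp(0.24\,i_x-0.37\,j_y)\ge0.9.
\]
On $[x,x+1]$ we have $g\le1/(3\zeta)$, so
\[
\frac{c-b}{G'(x)}\le\Big(\int_0^1(1-t/y)^{-1/2}dt\Big)^{2/3}=\Big(\frac2{1+(1-1/y)^{1/2}}\Big)^{2/3}.
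\]
The logarithm of the right side is convex in $1/y$, whereas $j_y$ is concave in $1/y$, and both vanish at $1/y=0$. Their quotient is therefore at most its value at $y=3/2$, which is below $0.58$. Hence $\ln\kappa\le0.95j_y$.

Since $a<0$ we have $h^2\ge d\ge0.9\theta$. By (\ref{R1}) the last term in (\ref{suff}) is at most $0.95j_ye^{-0.52\theta}$. By (\ref{delta}),
\[
\frac{h^2}2-i_x\Big(\frac d2+R(-d)\Big)=j_y-\theta+d\,(1-i_x\varepsilon(-d)).
\]
The right side is increasing in $d$, so we may replace $d$ by $\theta H_0\le1.3$. Now $\varepsilon(-1.3)<0.21$, and $(1-0.21i_x)e^{0.24i_x}\ge1$ because $i_x\le i_2<0.307$. So the right side is at least $j_y-\theta(1-e^{-0.37j_y})\ge j_y(1-0.37\theta)$. Finally, $1-0.37\theta\ge0.95e^{-0.52\theta}$ holds at $\theta=0$ and at $\theta=1.21$, and by convexity in between.

\emph{The case $x=1$.} Write $Np=u^2<1$ and $w=1-u$. Since $D$ is the sum of two Poisson divergences,
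\[
a^2=-2N\ln q\ge2u^2+u^4/N,\qquad b^2/2\ge u^2-1-2\ln u\ge2w^2.
\]
Hence $h\ge2^{1/2}(1+0.41w)$ and $h^2\ge2+1.6w+u^4/N$. We have $c^2-(b+h)^2=2(\Delta-h^2)$, where
\[
\Delta=D(2)-2D(1)+D(0)=2\ln2+i_y+j_y .
\]
If $y\ge2$ then $\Delta<2\le h^2$. If $y<2$ then $N<3$, and $u^4\ge1-4w$ gives $h^2\ge7/3>2.12>\Delta$. So $\kappa\le1$.

As $i_1=1$ and $h^2-d=|a|h$, (\ref{suff}) follows if $|a|h\ge2e^{-d/3}$. Writing $d/3=b^2/4+b^2/12+|a|b/3$ we find
\[
\ln\frac{|a|h}2+\frac d3\ge\ln(1+0.41w)+\frac{u^2-1}2+\frac{w^2}3+\frac{2^{3/2}uw}3
\ge0.34w-0.06w-0.11w^2\ge0.
\]
\end{IEEEproof}

\section{The last step}

If $y<1$ then $Q(x)=\bar\Phi(b)$ is a whole Gaussian tail. We need the cases $y=1/2$ and $y=0$.

\begin{lemma}\label{half}
Let $y=1/2$. If $x\ge2$ or $b\le0$, then $Q(x)/Q(x-1)\le p/(xq)$.
\end{lemma}

\begin{IEEEproof}
Put $\beta=p/(xq)=2e^{-\theta}$.

\emph{The case $b\le0$.} Put $s=-\theta$. By (\ref{Ga}), $b^2\le\psi(s)$ and $h\ge\int_{1/2}^{3/2}\zeta^{-1/2}d\zeta>1$. Log-concavity of $\Phi$ gives $\Phi(a)/\Phi(b)\le2\Phi(-1)<1/3$. So it suffices to prove that $L=\ln(\bar\Phi(b)/\Phi(b))$ is at most $L_0=s+\ln(4/3)$. By (\ref{polya}), $2\ln\cosh(L/2)\le\frac23\psi(s)$. With $w=e^{-s}$,
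\[
\frac{d}{ds}\,2\ln\cosh\frac{L_0}2=\frac{4-3w}{4+3w}\ge\frac23(1-w)=\frac23\psi'(s),
\]
because $6w^2-7w+4>0$. Hence $2\ln\cosh(L_0/2)\ge\frac23\psi(s)$, and $L\le L_0$.

In the other two cases we prove the equivalent inequality $\int_a^b\Lambda\ge\ln(1+1/\beta)$.

\emph{The case $a\ge0$.} Here $\beta\le\frac23(1-1/x)$. For $\xi\in[x-1,x]$ put $s=\theta(\xi)\ge0$ and $v=G'\cdot(\Lambda(G)-G)$. By (\ref{gauss}) with $l=\infty$, $G'^2\le sv+2v^2$. We have $1/\zeta=\beta xe^s/\xi$ and $(1+s/3)^2\ge0.98+3s/4$. So (\ref{R1}), (\ref{R2}) and (\ref{Ga}) give
\[
\xi G'^2\ge(1+s)/2+\beta x(0.98+3s/4).
\]
For $v_0=1/(2\xi)+3\beta/4$ it follows that
\[
\xi(sv_0+2v_0^2-G'^2)\le\beta\Big[\frac{3\xi}4\Big(1-\frac1x\Big)+\frac32-0.98x\Big]-\frac12\Big(1-\frac1\xi\Big).
\]
If $\xi\ge2$, the square bracket is at most $0.75-0.23x\le0.29$. If $\xi\le2$, it is decreasing in $x\ge2$ and so at most $3(\xi-1)/8$. In both cases it is at most $\frac34(1-1/\xi)$. As $\beta\le2/3$, we conclude that $v\ge v_0$. By (\ref{delta}) and (\ref{sigma}),
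\[
\int_a^b\Lambda=\delta+\int_{x-1}^xv\ge\ln\frac1\beta+\ln2-j_{1/2}+\frac{3\beta}4.
\]
This suffices, since $\ln(1+\beta)-3\beta/4\le\ln(4/3)-1/4<0.04<\ln2-j_{1/2}$.

\emph{The case $a<0<b$.} By (\ref{tilde}), the bound $H_-$ in (\ref{H}) is increasing in $\theta$. At $\theta=0$ it equals $(j_{1/2})^{1/2}>0.8$. With $J=i_x+j_{1/2}$, (\ref{delta}) therefore gives $h^2\ge2J-0.4\theta$. By (\ref{samp}) it suffices that
\[
\Big(\frac2\pi(2J-0.4\theta)\Big)^{1/2}+\frac2\pi(\theta-J)-\ln\Big(1+\frac{e^\theta}2\Big)\ge0.
\]
The left side is concave in $(i_x,\theta)$. We have $0<\theta<\ln3-\ln(1-1/x)$, and comparison of power series shows that $-\ln(1-1/x)/i_x$ is decreasing in $x$. So $(i_x,\theta)$ lies in the quadrilateral with vertices $(0,0)$, $(i_2,0)$, $(0,\ln3)$ and $(i_2,\ln6)$. At these vertices the left side exceeds $0.08$, $0.08$, $0.10$ and $0.01$, respectively.
\end{IEEEproof}

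\begin{lemma}\label{zero}
If $y=0$, then $Q(x)/Q(x-1)\le p/(xq)$.
\end{lemma}

\begin{IEEEproof}
For $x=1$, the bound $\bar\Phi(z)\le e^{-z^2/2}/2$ for $z\ge0$ gives $Q(1)\le p/2$ and $Q(0)\ge1/2$.

For $x\ge2$ we have $\phi(b)/\phi(a)=(1-1/x)^{x-1}p/(xq)\le p/(2xq)$. So it suffices to prove $Q(x-1)/\phi(a)\ge1/(2\Lambda(b))$. If $a\ge0$, then $\delta=\theta(x-1)+j_{x-1}+i_1\ge1$, and
\[
Q(x-1)/\phi(a)=1/\Lambda(a)-e^{-\delta}/\Lambda(b)\ge(1-e^{-1})/\Lambda(b).
\]
If $a<0$, then $h^2\ge a^2+b^2\ge2(xq-1-\ln(xq))+2xq\ge2\ln2>1$. Hence $Q(x-1)/\phi(a)\ge\int_0^1e^{-u^2/2}du>1/(2\Lambda(0))$, which suffices because $b>0$.
\end{IEEEproof}

\section{The increasing property}\label{final}

Lemmas \ref{below}--\ref{across} prove (\ref{key}), and Jensen's inequality gives $e^{j_y}\le1+1/(2y)$. Therefore
\begin{equation}
\frac{Q(x)}{Q(x-1)}\le\frac{y+1/2}x\cdot\frac pq\label{step}
\end{equation}
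for $y\ge3/2$. The same inequality holds for $y=1/2$ under the conditions of Lemma~\ref{half}.

\begin{theorem}\label{main}
Let $M$ be binomial with parameters $(n,p)$, and let $G$ be the transform with $N=n+1/2$. Alternatively, let $M$ be Poisson, let $G$ be its $G$-transform, and put $n=\infty$. Let $M_\alpha$ have the same range as $M$ and satisfy $P(M_\alpha\le m)=\Phi(G(m+\alpha))$ for $0\le m<n$. Then, on the whole range of $M$,
\[
\frac{P(M=m)}{P(M_1=m)}\ \text{ is increasing and }\ \frac{P(M=m)}{P(M_{1/2}=m)}\ \text{ is decreasing.}
\]
For the Poisson family the shift $1$ cannot be lowered and the shift $1/2$ cannot be raised.
\end{theorem}

\begin{IEEEproof}
In the binomial case $P(M_1=m)=Q(m)$ for $1\le m\le n$, and $P(M_1=0)\ge Q(0)$. For $x=m$ we have $y=n-m+1/2$, so the right side of (\ref{step}) is $P(M=m)/P(M=m-1)$. This proves the first claim unless $n=1$ and $b=G(1)>0$.

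In that case we need $\bar\Phi(b)\le p$, which is clear for $p\ge1/2$. For $p<1/2$ we have $b>0.41$, so $\Lambda(b)>1.05$ by (\ref{samp}), whereas $\phi(b)=\frac32p(3q/(2\pi))^{1/2}<1.04p$.

The second claim is the first claim applied to $n-M$, whose transform is $\xi\mapsto-G(N-\xi)$. The Poisson case follows by taking $p=\lambda/n$ and $n\to\infty$, since the point probabilities and the transforms converge pointwise.

For optimality it is enough to violate the stochastic order at $m=0$. As $\lambda\to\infty$, $\Phi(G(\alpha))$ has the order $\lambda^{\alpha-1/2}e^{-\lambda}$, so it exceeds $P(M=0)$ if $\alpha>1/2$. As $\lambda\to0$, $\bar\Phi(G(\alpha))$ has the order $\lambda^\alpha(\ln(1/\lambda))^{-1/2}$, so it exceeds $P(M>0)$ if $0<\alpha<1$.
\end{IEEEproof}

The likelihood ratio order implies the stochastic order, so $\Phi(G(m+1/2))\le P(M\le m)\le\Phi(G(m+1))$ for $0\le m<n$. For Poisson distributions this halves the step in (\ref{inter}). For binomial distributions both bounds lie strictly inside those of (\ref{inter}), because $G$ increases strictly with the number of successes and decreases strictly with the number of failures.

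The theorem also shows that $M$ stays stochastically between $M_1$ and $M_{1/2}$ when all three are conditioned on any set of values. For instance, for integers $1\le k\le m\le n$,
\[
\frac{\bar\Phi(G(m))}{\bar\Phi(G(k))}\le P(M\ge m\mid M\ge k)\le\frac{\bar\Phi(G(m-1/2))}{\bar\Phi(G(k-1/2))}.
\]

We now return to the conjecture of \cite{HT}, where $N=n$.

\begin{theorem}\label{conj}
Let $M$ be binomial or Poisson, with its usual $G$-transform. The first sequence in (\ref{incr}) is increasing, except possibly from $m=n-2$ to $m=n-1$ in the binomial case. The second is decreasing, except possibly from $m=1$ to $m=2$. For every $n\ge2$ each exception occurs for some $p$. The second exception also occurs for $Po(\lambda)$ when $\lambda$ is small.
\end{theorem}

\begin{IEEEproof}
For the first sequence we need $Q(x)/Q(x-1)\le(y+1)p/(xq)$ with $y=n-x$. This follows from (\ref{step}) for $y\ge2$ and from Lemma~\ref{zero} for $y=0$. Only the step $y=1$ is left out. The second sequence is handled by reflection, and the Poisson case by taking limits.

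Now fix $n\ge2$ and let $p\to0$. Then $Q(0)\to1/2$, and $Q(1)$ has the order $p(\ln(1/p))^{-1/2}$. So $P(M=1)/Q(0)$ has the order $p$, while $P(M=2)/Q(1)$ has the larger order $p(\ln(1/p))^{1/2}$. The same calculation applies to $Po(\lambda)$ as $\lambda\to0$. By reflection the first sequence fails to be increasing as $p\to1$.
\end{IEEEproof}

\section{Discussion}

The failure in Theorem~\ref{conj} grows only like the square root of a logarithm, so it is easy to miss numerically. For $\lambda=10^{-6}$ the two terms are about $2.0\lambda$ and $2.4\lambda$.

It was suggested in \cite{HT} that the increasing property extends to sums of independent Bernoulli variables. This is false even away from the exceptional step. Take four summands with success probabilities $\eta,\eta^2,\eta^2,\eta^2$ and let $\eta\to0$. Then $P(M=1)\sim\eta$ and $P(M=2)\sim3\eta^3$. The divergence is given by $e^{-D(m)}=\inf_{z>0}z^{-m}E[z^M]$. For $m=1,2,3$ this is asymptotic to $\eta$, $27\eta^3/4$ and $27\eta^5/4$. Hence $Q(m)\sim e^{-D(m)}(4\pi D(m))^{-1/2}$ for $m=1,2$. In the first sequence of (\ref{incr}), the term at $m=2$ divided by the term at $m=1$ therefore tends to $4\sqrt3/9<1$. We do not know whether some wider bracket gives a likelihood ratio ordering for all Bernoulli sums.

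\begin{thebibliography}{9}
\bibitem{HT} P. Harremo\"es and G. Tusn\'ady, ``Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2012.
\bibitem{ZS} A. M. Zubkov and A. A. Serov, ``A complete proof of universal inequalities for the distribution function of the binomial law,'' \emph{Theory Probab. Appl.}, vol.~57, pp.~539--544, 2013. arXiv:1207.3838.
\bibitem{AD} D. Alfers and H. Dinges, ``A normal approximation for Beta and Gamma tail probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~65, pp.~399--420, 1984.
\bibitem{H14} P. Harremo\"es, ``Mutual information of contingency tables and related inequalities,'' arXiv:1402.0092, 2014.
\bibitem{H16} P. Harremo\"es, ``Bounds on tail probabilities in exponential families,'' arXiv:1601.05179, 2016.
\bibitem{PP} D. B. Peizer and J. W. Pratt, ``A normal approximation for binomial, $F$, beta, and other common, related tail probabilities, I,'' \emph{J. Amer. Statist. Assoc.}, vol.~63, pp.~1416--1456, 1968.
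\bibitem{S} M. R. Sampford, ``Some inequalities on Mill's ratio and related functions,'' \emph{Ann. Math. Statist.}, vol.~24, pp.~130--132, 1953.
\bibitem{P} G. P\'olya, ``Remarks on computing the probability integral in one and two dimensions,'' in \emph{Proc. Berkeley Symp. Math. Statist. Probab.}, pp.~63--78, 1949.
\end{thebibliography}
\end{document}
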